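# Quantum Linear Classification with Optimal Precision Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ examples in the unit ball of $\mathbb R^d$, linear classification asks for a hyperplane whose margin is within $\varepsilon$ of the best possible. Classically, $\widetilde\Theta((n+d)/\varepsilon^2)$ entries of the data matrix must be read. Quantum algorithms save a square root in $n$ and $d$, but the best known bound of this kind is $\widetilde O(\sqrt n/\varepsilon^4+\sqrt d/\varepsilon^7)$. We determine the correct dependence on $\varepsilon$. We first prove that $\Omega(\sqrt{n+d}/\varepsilon^2)$ quantum queries are necessary whenever $n,d\ge\varepsilon^{-2}$, even to find any separator of data with margin larger than $\varepsilon$. We then give a quantum algorithm with classical output and complexity $\widetilde O(\sqrt{n+d}/\varepsilon^2+1/\varepsilon^3)$, which matches the lower bound throughout this range. The algorithm is an optimistic mirror descent method whose rounds form a tree. Each round estimates only the change in the gradient since its parent round, and is pulled toward that round's iterate. The pull bounds the movement of the iterates on all time scales at once, so most samples can be drawn in a few large batches, where quantum sampling is cheapest.

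## I. Introduction

Finding a large-margin separator is the computational problem behind the perceptron and the support vector machine [1], [2]. After each example is multiplied by its label, the data form a matrix $X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$ of norm at most one. The goal is to approach the margin

$$\sigma=\max_{\|w\|\le1}\ \min_{i\in[n]}\ \langle x_i,w\rangle .$$

A learner does not have to read all of $X$ to do so. Clarkson, Hazan and Woodruff [3] reach margin $\sigma-\varepsilon$ after inspecting $\widetilde O((n+d)/\varepsilon^2)$ entries, and they show that this is classically optimal up to logarithms.

If entries can be queried in superposition, the dependence on the size of the data improves quadratically. Li, Chakrabarti and Wu [4] obtained complexity $\widetilde O(\sqrt n/\varepsilon^4+\sqrt d/\varepsilon^8)$, and a lower bound $\Omega(\sqrt n+\sqrt d)$ for constant $\varepsilon$. The exponent $8$ was later reduced to $7$ [5]. These powers of $1/\varepsilon$ erase much of the speedup: for $n=d$, the quantum bound beats the classical one only when $n\gg\varepsilon^{-10}$.

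This leaves the following question: *Can the square-root speedup be obtained with the classical dependence on the precision, and can that dependence be improved further?*

The main obstacle is the number of different distributions from which a solver must sample. With the tools of Section V, drawing $k$ rows or columns from one distribution costs about $\sqrt{k(n+d)}/\varepsilon$ queries. A solver with batch sizes $k_1,k_2,\dots$ therefore pays for $\sum_t\sqrt{k_t}$. The method of [3] uses $\varepsilon^{-2}$ batches of size one, so this sum is $\varepsilon^{-2}$. Using $\varepsilon^{-1}$ batches of size $\varepsilon^{-1}$ would give $\varepsilon^{-3/2}$.

Our objective is a solver with $\sum_t\sqrt{k_t}=\widetilde O(1/\varepsilon)$. Up to logarithms, this is the price of drawing all $\varepsilon^{-2}$ samples in a single batch. Most rounds of such a solver can afford only a few fresh samples, so they must reuse the estimates of earlier rounds.

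### A. Main Contributions

- **A Precision Barrier.** For $n,d\ge\varepsilon^{-2}$, every quantum algorithm needs $\Omega(\sqrt{n+d}/\varepsilon^2)$ queries. Thus the classical exponent of $1/\varepsilon$ cannot be lowered while keeping the square root.

- **Variance Reduction on All Time Scales.** We introduce Tree-Anchored Optimistic Mirror Descent (TA-OMD). It has error $\widetilde O(1/T)$ after $T$ rounds, with batch sizes satisfying $\sum_t\sqrt{k_t}=O(T\log T)$. Its estimator for the difference of two Gibbs distributions is unbiased and uses neither normalizing constant.

- **A Matching Quantum Algorithm.** We implement TA-OMD with $\widetilde O(\sqrt{n+d}/\varepsilon^2+\varepsilon^{-3})$ queries and time, without knowledge of $\sigma$. The first term dominates as soon as $n+d\ge\varepsilon^{-2}$.

Table I compares these results with earlier ones.

**Table I.** Entry-query complexity of finding an $\varepsilon$-optimal classifier when $n,d\ge\varepsilon^{-2}$.

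| Model | Reference | Upper bound | Lower bound |
|---|---|---|---|
| Classical | Clarkson et al. [3] | $\widetilde O((n+d)/\varepsilon^2)$ | $\Omega((n+d)/\varepsilon^2)$ |
| Quantum | Li et al. [4] | $\widetilde O(\sqrt n/\varepsilon^4+\sqrt d/\varepsilon^8)$ | $\Omega(\sqrt{n+d})$ |
| Quantum | Li et al. [5] | $\widetilde O(\sqrt n/\varepsilon^4+\sqrt d/\varepsilon^7)$ | $\Omega(\sqrt{n+d})$ |
| Quantum | **Theorems III.1 and V.1** | $\widetilde O(\sqrt{n+d}/\varepsilon^2)$ | $\Omega(\sqrt{n+d}/\varepsilon^2)$ |

### B. Related Works

**Classification and Matrix Games.** The closest works are [4], [5], whose input and output models we use. The quantum perceptron of [6] assumes a stronger oracle that loads a whole example in one query. For zero-sum games over two simplices, the exponent of $1/\varepsilon$ was reduced to $3$ in [7] and to $2.5$ in [8], [9]. Bouland et al. [8] asked whether the classical exponent can be matched for those games. Lower bounds of order $\sqrt{\max\{n,d\}\min\{n,d,1/\varepsilon\}}$ for them appear in [10], [11]. Algorithms for two simplices do not directly solve our problem, because replacing the Euclidean ball by an $\ell_1$ ball can lose a factor $\sqrt d$ in the margin. With exact matrix-vector products as the oracle, $\widetilde O(\varepsilon^{-2/3})$ queries suffice [12].

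**Optimism and Variance Reduction.** Our update builds on optimistic mirror descent [13]. Centering an estimator at a prediction inside an optimistic method, so that only the residual contributes variance, is a technique of two-point bandit optimization [14], [15]. Sampling from the difference of two iterates is due to Carmon et al. [16], and our use of clipping and local norms follows [3], [16]. Pulling the iterate toward a snapshot appears in [17], [18]. Nested snapshots and nested averaging appear in [19], [20]. Our row estimator is built from Barker's acceptance probability [21] for exchanging two samples.

**Quantum Sampling and Estimation.** Hamoudi [22] showed how to draw $k$ samples from $N$ weights with $O(\sqrt{Nk})$ queries, and Gao et al. [9] extended this to Gibbs distributions. Summation by dyadic slicing is from [23], [24], and nearly unbiased amplitude estimation is from [25], [26]. We prove the variants that we need. The lower bound uses Ambainis's adversary method [27].

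## II. Problem Setup and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The probability simplex is $\mathcal P_n$, and $\sqrt p$ is taken entrywise. The map $\mathrm{clip}_b$ is the projection onto $[-b,b]$. The letter $C$ denotes a universal constant that may change between lines, and $\widetilde O$ hides powers of $\log(nd/\varepsilon)$.

**Assumption II.1 (Data access).** Every row satisfies $\|x_i\|\le1$. The algorithm accesses $X$ through the unitary $|i,j,z\rangle\mapsto|i,j,z\oplus X_{ij}\rangle$.

**Definition II.2.** A vector $w$ is an *$\varepsilon$-optimal classifier* if $\|w\|\le1$ and $\min_i\langle x_i,w\rangle\ge\sigma-\varepsilon$.

Writing down $d$ coordinates would exceed our time bound. As in [4], the output is therefore a classical list of pairs $(\alpha_r,i_r)$ representing $w=\sum_r\alpha_rx_{i_r}$.

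**Remark II.3 (Computational model).** As in [8], time bounds assume exact unit-cost arithmetic and classical memory that can be read in superposition. Query bounds do not depend on the memory model.

**The Regularized Problem.** For $\lambda>0$, $w\in\mathbb R^d$ and $p\in\mathcal P_n$, let

$$\Phi(w,p)=p^\top Xw-\tfrac\lambda2\|w\|^2,\qquad f_\lambda(w)=\min_{p\in\mathcal P_n}\Phi(w,p).$$

The function $f_\lambda$ is $\lambda$-strongly concave. Its maximizer $w^\star$ satisfies $\|w^\star\|=\sigma/\lambda$ and $f_\lambda(w^\star)=\sigma^2/(2\lambda)$. For $z=(w,p)$ and $z'=(w',p')$, define

$$G(z)=(X^\top p,\,-Xw),\qquad R(z)=\tfrac\lambda2\|w\|^2,$$

$$D(z,z')=\tfrac12\|w-w'\|^2+\mathrm{KL}(p\|p'),\qquad \rho(z,z')^2=\|w-w'\|^2+\|\sqrt p-\sqrt{p'}\|^2 .$$

Then $\rho$ is a metric, $D\ge\rho^2/2$, and $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|$.

## III. The Precision Barrier

We begin with the limit on what any algorithm can achieve.

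**Theorem III.1.** *Let $\varepsilon\le1/400$ and $n,d\ge\varepsilon^{-2}$. Suppose that, on every $X$ with $\sigma>\varepsilon$, a quantum algorithm returns with probability at least $2/3$ a vector $w$ with $\langle x_i,w\rangle>0$ for all $i$. The vector may be given by its coordinates or as a combination of rows. Then the algorithm makes $\Omega(\sqrt{n+d}/\varepsilon^2)$ queries. In particular, this bound holds for finding an $\varepsilon$-optimal classifier.*

A separator with margin $\varepsilon$ has room to encode $k\asymp\varepsilon^{-2}$ independent signs. In our first instance, each sign is determined by one exceptional row among $n/k$, and recognizing that row costs $1/\varepsilon$ queries. The total is $k\sqrt{n/k}/\varepsilon\asymp\sqrt n/\varepsilon^2$. In the second instance, each sign is determined by one entry hidden among $d$ columns, and the total is $k\sqrt d$. The proof is in Appendix A.

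## IV. Tree-Anchored Variance Reduction

This section is classical. It describes the solver in terms of two kinds of random draws, which Section V implements.

### A. The TA-OMD Algorithm

Fix $L\ge1$ and $T=2^L-1$. Let $b_0=2^L$. For $1\le t\le T$, let $b_t$ be the largest power of two dividing $t$, and call $\pi(t)=t-b_t$ the *parent* of $t$. This defines a tree with root $0$, depth $L$, and at most $L$ children per node. The subtree of $s$ is $I_s=\{s,\dots,s+b_s-1\}$, and $b_{\pi(t)}\ge2b_t$. Round $t$ uses a batch of size $b_t^2$ and a tolerance $h_t=\sqrt{b_t/2^L}$. Exactly $2^{L-l-1}$ nodes have $b_t=2^l$ for each $l<L$, so

$$\sum_th_t^2=1+\tfrac L2,\qquad\sum_tb_t=O(LT),\qquad\sum_tb_t^{3/2}=O(T^{3/2}),\qquad\sum_tb_t^2=O(T^2).\tag{1}$$

**The Update.** The algorithm maintains points $y_t=(w_t,p_t)$ and $z_t$, and an estimate $g_t$ of $G(y_t)$. With $c=1/(2L)$ and a step size $\eta$, set

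$$D_t(z)=(1-c)D(z,z_{t-1})+cD(z,z_{\pi(t)}),$$

$$\mathrm{Prox}_t(g)=\arg\min_{z\in\mathbb R^d\times\mathcal P_n}\{\eta R(z)-\eta\langle g,z\rangle+D_t(z)\}.$$

Represent each distribution by logits, $p(i)\propto e^{\theta(i)}$. If $z_{t-1}$ and $z_{\pi(t)}$ are represented by $(w',\theta')$ and $(w'',\theta'')$, then $\mathrm{Prox}_t(g^w,g^p)$ is represented by

$$\frac{(1-c)w'+cw''+\eta g^w}{1+\eta\lambda},\qquad(1-c)\theta'+c\theta''+\eta g^p.\tag{2}$$

We write $\theta_t$ for the logits of $p_t$. The gradient estimate is $g_t=g_{\pi(t)}+\Delta_t$, where $\Delta_t=(\Delta_t^w,\Delta_t^p)$ estimates the residual $G(y_t)-G(y_{\pi(t)})$. Since (2) is linear, there are deterministic coefficients, zero for $s\ge t$, such that

$$w_t=\sum_sA_{t,s}\Delta_s^w,\qquad\theta_t=\sum_sB_{t,s}\Delta_s^p.\tag{3}$$

Each $\Delta_s^w$ will be a list of weighted rows. Concatenating these lists, without merging repeated rows, gives $w_t-w_{\pi(t)}=\sum_ra_{t,r}x_{i_r}$. Define

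$$\delta_t=\rho(y_t,y_{\pi(t)}),\qquad V_t=\delta_t^2+\|a_t\|^2+h_t^2,$$

with $\delta_0=0$ and $V_0=1$.

**The Residual Estimators.** A *row draw* in round $t\ge1$ is a triple $(i,i',\hat\tau)$. Here $i\sim p_{\pi(t)}$ and $i'\sim p_t$ are independent. Given $(i,i')$, the number $\hat\tau$ has mean

$$\tau(i,i')=\tanh\Big(\tfrac12\big[\theta_t(i')-\theta_{\pi(t)}(i')-\theta_t(i)+\theta_{\pi(t)}(i)\big]\Big)\tag{4}$$

and lies within $h_t$ of it. A *column draw* is any random pair $(j,\zeta)\in[d]\times\mathbb R$ such that, for every $j_0\in[d]$,

$$\mathbb E[\zeta\mathbf 1\{j=j_0\}]=(w_t-w_{\pi(t)})_{j_0},\qquad\mathbb E[\zeta^2\mathbf 1\{j=j_0\}]\le8V_t.\tag{5}$$

These conditions are conditional on the history $\mathcal F_t$ before the draws of round $t$, which includes any preprocessing by the samplers. Given $\mathcal F_t$, the draws of each kind are i.i.d. From $b_t^2$ draws of each kind we form

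$$\Delta_t^w=\frac1{b_t^2}\sum\hat\tau\,(x_{i'}-x_i),\qquad\Delta_t^p(i)=-\frac1{b_t^2}\sum\mathrm{clip}_{b_t}(\zeta X_{ij})\quad(i\in[n]).\tag{6}$$

**The Output Weights.** Consider a walk that starts at $T$ and moves from $t\ge1$ to $t-1$ with probability $1-c$ and to $\pi(t)$ with probability $c$. Let $\omega_t$ be the probability that it visits $t$.

> **Algorithm 1: TA-OMD**
>
> **Input:** $\lambda,\eta,L$.
>
> **Initialize:** $y_0=z_0=(0,\text{uniform})$, with zero logits. Let $\Delta_0^w$ be the average of $b_0^2$ independent uniform rows, and set $g_0=\Delta_0=(\Delta_0^w,0)$.
>
> For $t=1,\dots,T$:
> 1. Set $y_t=\mathrm{Prox}_t(g_{t-1})$.
> 2. Take $b_t^2$ row draws and $b_t^2$ column draws, and form $\Delta_t$ by (6).
> 3. Set $g_t=g_{\pi(t)}+\Delta_t$ and $z_t=\mathrm{Prox}_t(g_t)$.
>
> **Return** $\bar w=\sum_{t=1}^T\omega_tw_t\big/\sum_{t=1}^T\omega_t$.

The error of $\Delta_t$ has size about $\sqrt{V_t}/b_t$ and is reused in the $b_t$ rounds of $I_t$. Its total effect is therefore governed by $V_t$, whatever the level of $t$ in the tree. The anchor $cD(\cdot,z_{\pi(t)})$ supplies a negative term that pays for $V_t$.

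**Theorem IV.1.** *Let $\Lambda=2\ln(2^{L+1}n)$. There are universal constants $C_0,C_1$ such that, if $\lambda\ge\sigma$ and $0<\eta\le1/(C_0\Lambda^4)$, then Algorithm 1 satisfies*

$$\mathbb E\big[f_\lambda(w^\star)-f_\lambda(\bar w)\big]\le\frac{4\Lambda}{\eta T},\qquad\mathbb E\sum_{t=0}^TV_t\le C_1\Lambda^3 .$$

The second bound says that the squared movement, summed over all edges of the tree, is only polylogarithmic. We also use it to control the cost of evaluating logits.

### B. Parameter Tuning with Unknown Margin

The regularized solution gives a good classifier when $\lambda$ is comparable to $\sigma$. Since $\|\bar w\|\approx\sigma/\lambda$, we can halve $\lambda$ until $\|\bar w\|$ is bounded away from zero.

> **Algorithm 2: Margin search**
>
> Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $\eta=1/(C_0\Lambda^4)$. Take the least $L$ with $4\Lambda/(\eta T)\le\varepsilon/(2560J)$.
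>
> For $\lambda=1,\frac12,\dots,2^{-(J-1)}$:
> 1. Run Algorithm 1 to obtain $\bar w$.
> 2. Compute $\hat r\in[\|\bar w\|,\|\bar w\|+\varepsilon/8]$.
> 3. If $\hat r\ge1/4$, return $\bar w/\hat r$.
>
> If no stage returns, return $0$.

**Theorem IV.2.** *For $\varepsilon\in(0,1/2]$, Algorithm 2 has $T=\widetilde O(1/\varepsilon)$ and returns an $\varepsilon$-optimal classifier with probability at least $0.95$. The output is a combination of $\widetilde O(\varepsilon^{-2})$ rows.*

Both theorems are proved in Appendix B.

## V. Quantum Implementation of TA-OMD

The quantum algorithm stores only the draws and the coefficients in (3). Every logit $\theta_t(i)$, and every coordinate of $w_t-w_{\pi(t)}$, is then a sum of $O(T^2)$ terms, each depending on one entry of $X$.

Such a sum can be estimated with $\widetilde O(T)$ queries, with negligible bias and with error bounded by the Euclidean norm of its list of terms. For the logits, this norm is at most one with high probability. For the coordinates of $w_t-w_{\pi(t)}$, the squared norms add up to at most $\|a_t\|^2$, which is why $V_t$ contains this quantity. A batch of $b_t^2$ samples needs $\widetilde O(b_t\sqrt{n+d}+b_t^2)$ such evaluations.

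**Theorem V.1.** *Under Assumption II.1, for every $\varepsilon\in(0,1/2]$ there is a quantum algorithm that returns an $\varepsilon$-optimal classifier with probability at least $2/3$. Its query and time complexity are*

$$\widetilde O\Big(\frac{\sqrt{n+d}}{\varepsilon^2}+\frac1{\varepsilon^3}\Big).$$

The proof is in Appendix C. Together with Theorem III.1, it answers the question of Section I.

**Corollary V.2.** *For $\varepsilon\le1/400$ and $n,d\ge\varepsilon^{-2}$, the quantum query complexity of linear classification is $\widetilde\Theta(\sqrt{n+d}/\varepsilon^2)$.*

## VI. Conclusion and Future Work

For $n,d\ge\varepsilon^{-2}$, quantum access to the data gives a quadratic speedup in $n+d$ and leaves the exponent of $1/\varepsilon$ unchanged. The upper bound comes from arranging the samples of a classical solver into batches of geometrically varying size.

We have not optimized the logarithmic factors, and our lower bound does not cover $\min\{n,d\}<\varepsilon^{-2}$. The lower bound also concerns finding a classifier, so estimating the number $\sigma$ alone may be cheaper. It would also be interesting to extend the upper bound to the $\ell_q$ geometries of [5], where the update of $w$ is no longer linear in the sampled rows.

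## Appendix A: Omitted Details of Section III

### A. A Useful Lemma

The following is an average-case, direct-sum form of the adversary argument of [27].

**Lemma A.1.** *Let $\mathcal Y$ be a set of bit strings, each labeled $+1$ or $-1$. Consider a $K$-regular graph on $\mathcal Y$ whose edges join opposite labels. Let $\ell(y,i)$ count the neighbors of $y$ that differ from it at position $i$. Suppose $\ell(y,i)\ell(y',i)\le K$ whenever $y,y'$ are adjacent and differ at $i$. A quantum algorithm that receives $k$ independent uniform elements of $\mathcal Y$, and guesses at least $0.6k$ of their labels in expectation, makes at least $k\sqrt K/100$ queries.*

*Proof.* Let $y$ be uniform in $\mathcal Y^k$. Obtain $y^g$ by replacing its $g$th component with a uniform neighbor. By regularity, the pair $(y,y^g)$ is exchangeable. Let $\psi_y$ be the state of the algorithm on input $y$, and put

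$$\Pi=\sum_{g=1}^k\mathbb E\,|\langle\psi_y,\psi_{y^g}\rangle| .$$

Initially $\Pi=k$. At the end, the $g$th guess distinguishes $y$ from $y^g$, so the trace distance between the two states, averaged over $g$ and the pair, is at least $2(0.6)-1=0.2$. Pure states at trace distance $v$ have overlap at most $1-v^2/2$. By Jensen's inequality, the final value of $\Pi$ is at most $0.98k$.

Fix $g$ and a pair $(y,y^g)$. Let $\beta_i,\beta_i'$ be the norms of the parts of the two states that query position $i$ of component $g$, and let $\ell_i,\ell_i'$ be the corresponding neighbor counts. One query changes the overlap by at most

$$\sum_{i\text{ differing}}2\beta_i\beta_i'\le\sqrt K\sum_{i\text{ differing}}\Big(\frac{\beta_i^2}{\ell_i}+\frac{\beta_i'^2}{\ell_i'}\Big).$$

Given $y$, position $i$ differs with probability $\ell_i/K$. The squared norms sum to at most one over all components and positions. By exchangeability, one query therefore changes $\Pi$ by at most $2/\sqrt K$. ∎

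### B. Proof of Theorem III.1

In both constructions, each entry of $X$ depends on at most one input bit, so it can be queried with two bit queries. The first $k$ columns do not depend on the input. Hence $w_1,\dots,w_k$ can be computed from either form of the output without further queries.

**The bound $\Omega(\sqrt n/\varepsilon^2)$.** Let $m\ge4$ be the largest power of four that is at most $1/(100\varepsilon)$. Set $k=m^2$, $b=\lfloor n/(4k)\rfloor$ and $a=1/(32m)$. We use $k$ coordinates with basis $e_1,\dots,e_k$, and a further block of $m$ coordinates. In that block, let $u=\mathbf 1/\sqrt m$ and $f_1,\dots,f_{m-1}$ be the normalized Walsh basis. All other columns are zero.

An element of $\mathcal Y$ consists of $2b$ strings in $\{\pm1\}^m$, with $b$ of them on each *side* $s\in\{\pm1\}$. One string is *marked* and has sum $-2$. The others have sum $0$. The label is the side of the marked string.

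Given $k$ such elements with labels $s_1,\dots,s_k$, create for each string $z$ on side $s$ of element $g$ the row

$$\tfrac12\Big(se_g+\frac z{\sqrt m}+\frac3{2m}u\Big).$$

Add the rows $\frac12(au\pm f_l)$ for $1\le l<m$, repeating them until there are $n$ rows. All rows have norm at most one.

Inside the parentheses, the component along $u$ is $-1/(2m)$ for a marked string and $3/(2m)$ otherwise. So the vector $u+m^{-1}\sum_gs_ge_g$, which has norm $\sqrt2$, has inner product at least $a/2$ with every row. Thus $\sigma\ge1/(64\sqrt2\,m)>\varepsilon$.

Let $w$ be any separator. Write its second block as $w_0u+w^\perp$ with $w^\perp\perp u$. The added rows force $w_0>0$ and $\|w^\perp\|^2\le ma^2w_0^2$. Let $z_g$ be the marked string of element $g$. If $s_gw_g\le0$, its row forces $\langle z_g,w^\perp\rangle>w_0/(2\sqrt m)$. With $S=\sum_gz_gz_g^\top$, it follows that

$$\#\{g:s_gw_g\le0\}\le4m^2a^2\|S\|=\|S\|/256 .$$

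For uniform inputs, the $z_g$ are independent and have exchangeable coordinates. The eigenvalues of $\mathbb E z_gz_g^\top$ are $4/m$ and $(m-4/m)/(m-1)$, both at most $2$. Also $\mathbb E\|S-\mathbb ES\|_F^2\le km^2=k^2$. Hence $\mathbb E\|S\|\le3k$. The signs of $w_1,\dots,w_k$ therefore recover at least $(2/3-3/256)k>0.6k$ labels in expectation.

Join two elements of $\mathcal Y$ if one arises from the other by two flips: a $-1$ in the marked string, and a $+1$ in a string on the opposite side. This graph is regular of degree $K=(m/2+1)\,b\,(m/2)$. At a differing position, the two neighbor counts are $bm/2$ and $m/2+1$, and their product is $K$. Lemma A.1 gives

$$\Omega(km\sqrt b)=\Omega(m^2\sqrt n)=\Omega(\sqrt n/\varepsilon^2).$$

**The bound $\Omega(\sqrt d/\varepsilon^2)$.** Set $k=\lfloor1/(25\varepsilon^2)\rfloor$ and $d'=d-k\ge d/2$. An element of $\mathcal Y$ is now a pair $z^+,z^-\in\{0,1\}^{d'}$ containing exactly one $1$ in total. Its label is the side that contains only zeros. For element $g$, create the rows $\frac12(e_g+z^+)$ and $\frac12(-e_g+z^-)$, with the strings placed in the last $d'$ coordinates. Repeat rows until there are $n$.

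Consider the vector with $s_g$ in coordinate $g$, with $2$ in each position where some string has a $1$, and with zeros elsewhere. Its norm is at most $\sqrt{5k}$, and its inner product with every row is $1/2$. Hence $\sigma>\varepsilon$. Since $\frac12s_ge_g$ is a row, every separator has $\operatorname{sign}(w_g)=s_g$ for all $g$.

Join all pairs with opposite labels. The degree is $K=d'$, and the neighbor counts at a differing position are $d'$ and $1$. Lemma A.1 gives $\Omega(k\sqrt{d'})=\Omega(\sqrt d/\varepsilon^2)$. The larger of the two bounds proves the theorem. ∎

## Appendix B: Omitted Details of Section IV

### A. Useful Lemmas in Section IV

Define the energy of a run by

$$\mathcal E=\sum_{t=1}^T\big[\rho(y_t,z_t)^2+\rho(y_t,z_{t-1})^2+\rho(y_t,z_{\pi(t)})^2\big].$$

The increments $\Delta_t$ are bounded, so all expectations below are finite. Note that $L\le\Lambda$.

**Lemma B.1 (Anchored optimistic inequality).** *We have $\omega_t\in[1/2,1]$ and $\sum_t\delta_t^2\le2L\mathcal E$. For arbitrary vectors $g_0,\dots,g_T$ and every point $u$,*

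$$\eta\sum_{t=1}^T\omega_t\big[\langle g_t,u-z_t\rangle+\langle g_{t-1},z_t-y_t\rangle+R(y_t)-R(u)\big]+\frac{\mathcal E}{8L}\le D(u,z_0).\tag{7}$$

*The same statements hold for the Euclidean part of the iteration alone, in any dimension.*

*Proof.* The walk misses $t$ only if it takes the parent move at some $r$ with $\pi(r)<t<r$. There is at most one such $r$ for each of the $L$ values of $b_r$. So $\omega_t\ge1-cL=1/2$.

Next, $\delta_t^2\le2\rho(y_t,z_{\pi(t)})^2+2\rho(z_{\pi(t)},y_{\pi(t)})^2$. Every node has at most $L$ children and $y_0=z_0$, which gives $\sum_t\delta_t^2\le2L\mathcal E$.

The function $D_t$ differs by an affine function from the regularizer that generates $D$. Hence, if $F$ is convex and $z^+$ minimizes $F+D_t$, first-order optimality gives

$$F(z^+)+D_t(z^+)+D(v,z^+)\le F(v)+D_t(v)\quad\text{for all }v.$$

Apply this to $z^+=z_t$ with $v=u$, and to $z^+=y_t$ with $v=z_t$. Adding the two inequalities shows that $\eta$ times the bracket in (7) is at most

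$$D_t(u)-D(u,z_t)-D(z_t,y_t)-D_t(y_t).$$

Multiply by $\omega_t$ and sum. We have $\omega_0=\omega_T=1$ and

$$\omega_s=(1-c)\omega_{s+1}+c\sum_{t:\pi(t)=s}\omega_t\qquad(s<T).$$

So the first two terms telescope to $D(u,z_0)-D(u,z_T)$. The last two sum to at most $-c\mathcal E/4=-\mathcal E/(8L)$, since $\omega_t\ge1/2$ and $D\ge\rho^2/2$. ∎

**Lemma B.2 (Row draws).** *A row draw in round $t$ satisfies*

$$\mathbb E[\hat\tau(x_{i'}-x_i)\mid\mathcal F_t]=X^\top(p_t-p_{\pi(t)}),\qquad\mathbb E[\hat\tau^2\mid\mathcal F_t]\le2\delta_t^2+h_t^2 .$$

*Proof.* Let $P_{ii'}=p_{\pi(t)}(i)\,p_t(i')$. The normalizing constants cancel in $P_{ii'}/P_{i'i}$, so (4) reads

$$\tau(i,i')=\frac{P_{ii'}-P_{i'i}}{P_{ii'}+P_{i'i}} .$$

Both $\tau(i,i')(x_{i'}-x_i)$ and $\tau(i,i')^2$ are symmetric in $(i,i')$. Their expectations are unchanged if $P_{ii'}$ is replaced by $(P_{ii'}+P_{i'i})/2$. Thus

$$\mathbb E[\tau(x_{i'}-x_i)]=\tfrac12\sum_{i,i'}(P_{ii'}-P_{i'i})(x_{i'}-x_i)=X^\top(p_t-p_{\pi(t)}).$$

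With $\beta=\langle\sqrt{p_t},\sqrt{p_{\pi(t)}}\rangle$, we likewise obtain

$$\mathbb E\tau^2=\frac12\sum_{i,i'}\frac{(P_{ii'}-P_{i'i})^2}{P_{ii'}+P_{i'i}}\le\sum_{i,i'}\big(\sqrt{P_{ii'}}-\sqrt{P_{i'i}}\big)^2=2(1-\beta^2)\le4(1-\beta)\le2\delta_t^2 .$$

Passing from $\tau$ to $\hat\tau$ preserves the mean and adds at most $h_t^2$ to the second moment. ∎

**Lemma B.3 (Coefficients).** *The coefficients in (3) satisfy $0\le A_{t,s},B_{t,s}\le2\eta b_s$. If $\eta\le1/L$, then $\mathbb E\sum_tV_t\le CL(\mathbb E\mathcal E+1)$.*

*Proof.* Fix $s$. Run the Euclidean iteration in one dimension, from $0$, with inputs $g_t'=\mathbf 1\{t\in I_s\}$. Call its iterates $y_t',z_t'$. By linearity, $y_t'=A_{t,s}$. Induction in (2) gives $0\le z_t'\le\eta\sum_{r\le t}g_r'\le\eta b_s$, and then $0\le y_t'\le2\eta b_s$. The same argument with $\lambda=0$ covers $B_{t,s}$.

Apply (7) to this scalar run with $u=0$. Its energy $\mathcal E'$ satisfies

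$$\frac{\mathcal E'}{8L}\le\eta\sum_{t=1}^T(g_t'z_t'+g_{t-1}'y_t')\le3\eta^2b_s^2 .$$

By Lemma B.1, $\sum_t(A_{t,s}-A_{\pi(t),s})^2\le2L\mathcal E'\le48b_s^2$.

Let $S_s$ be the sum of the squared weights in the list for $\Delta_s^w$. Lemma B.2 gives $\mathbb E[S_s\mid\mathcal F_s]\le4(\delta_s^2+h_s^2)/b_s^2$, and this also holds for $s=0$. The lists are concatenated, so

$$\mathbb E\sum_t\|a_t\|^2=\sum_s\mathbb E[S_s]\sum_t(A_{t,s}-A_{\pi(t),s})^2\le192\,\mathbb E\sum_s(\delta_s^2+h_s^2).$$

Now use (1) and $\sum_s\delta_s^2\le2L\mathcal E$. ∎

Let $\xi_s=\Delta_s-G(y_s)+G(y_{\pi(s)})$ for $s\ge1$, and let $\xi_0=\Delta_0-G(y_0)$. Then

$$g_t=G(y_t)+\sum_{s:\,t\in I_s}\xi_s.\tag{8}$$

Write $b_s\xi_s=(\phi_s,\ \chi_s+\beta_s)$, where $\beta_s$ is the conditional mean of the second component given $\mathcal F_s$.

**Lemma B.4 (Error of one batch).** *Given $\mathcal F_s$, the vectors $\phi_s$ and $\chi_s$ have mean zero. For every $i$ and every $|r|\le1/2$,*

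$$\mathbb E\|\phi_s\|^2\le8V_s,\qquad\|\beta_s\|_\infty\le8V_s,\qquad\mathbb E\chi_s(i)^2\le8V_s,\qquad\mathbb Ee^{r\chi_s(i)}\le e^{2V_s}.$$

*Moreover, there is a random variable $N_s\ge0$ with $\mathbb E[N_s\mid\mathcal F_s]\le44V_s$ such that, simultaneously for all points $z$,*

$$b_s|\langle\xi_s,z-y_s\rangle|\le N_s+(\Lambda+1)\rho(z,y_s)^2.\tag{9}$$

*Proof.* For $s=0$ we have $\chi_0=\beta_0=0$, $\mathbb E\phi_0=0$ and $\mathbb E\|\phi_0\|^2\le1$. For $s\ge1$, the claims about $\phi_s$ follow from Lemma B.2, independence, and $\|x_{i'}-x_i\|\le2$.

Fix $i$ and let $Y=\zeta X_{ij}$ for one column draw. By (5), $\mathbb EY=\langle x_i,w_s-w_{\pi(s)}\rangle$ and $\mathbb EY^2\le8V_s\|x_i\|^2\le8V_s$. Clipping changes the mean by at most $\mathbb EY^2/b_s$, which bounds $\beta_s$. The variable $\chi_s(i)$ is a sum of $b_s^2$ independent centered terms, each bounded by $2$, with total variance at most $8V_s$. The exponential bound follows from $e^x\le1+x+x^2$ for $|x|\le1$.

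For (9), take $z=(w,p)$ and put $e=\sqrt p-\sqrt{p_s}$. Entrywise, $p-p_s=2\sqrt{p_s}\,e+e^2$. Since $\|e\|^2\le2$,

$$|\langle\chi_s,p-p_s\rangle|\le\sum_ip_s(i)\chi_s(i)^2+(\Lambda+1)\|e\|^2+2(\|\chi_s\|_\infty-\Lambda)_+ .$$

Also $|\langle\phi_s,w-w_s\rangle|\le\|\phi_s\|^2+\|w-w_s\|^2$. Thus (9) holds with

$$N_s=\|\phi_s\|^2+2\|\beta_s\|_\infty+\sum_ip_s(i)\chi_s(i)^2+2(\|\chi_s\|_\infty-\Lambda)_+ .$$

Finally, $2ne^{-\Lambda/2}=2^{-L}\le V_s$, so Jensen's inequality gives

$$\mathbb E(\|\chi_s\|_\infty-\Lambda)_+\le2\ln\big(1+2ne^{-\Lambda/2}e^{2V_s}\big)\le6V_s .$$

As $p_s$ is $\mathcal F_s$-measurable, the four terms of $N_s$ contribute at most $(8+16+8+12)V_s$. ∎

### B. Proof of Theorem IV.1

Let $q$ minimize $\Phi(\bar w,\cdot)$, and set $u=(w^\star,q)$. Inequality (7) holds pathwise, so this random choice is allowed. Since $\|w^\star\|\le1$, we have $D(u,z_0)\le\frac12+\ln n\le\Lambda$. Moreover,

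$$\langle G(y_t),u-y_t\rangle+R(y_t)-R(u)=\Phi(w^\star,p_t)-\Phi(w_t,q).$$

Let $\mathrm{gap}=f_\lambda(w^\star)-f_\lambda(\bar w)\ge0$. By concavity of $\Phi(\cdot,q)$, the $\omega$-weighted sum of the right-hand side is at least $(T/2)\,\mathrm{gap}$.

Substitute (8) into (7), and measure each point paired with $\xi_s$ relative to $y_s$. This yields

$$\frac{\eta T}2\,\mathrm{gap}+\frac{\mathcal E}{8L}\le\Lambda+\eta\big[\mathrm{(A)}+\mathrm{(B)}+\mathrm{(C)}\big],\tag{10}$$

where

$$\mathrm{(A)}=\sum_{t=1}^T|\langle G(y_t)-G(y_{t-1}),z_t-y_t\rangle|,$$

$$\mathrm{(B)}=\sum_{s=0}^T\sum_{t\in I_s}\ \sum_{z\in(z_t,z_{t+1},y_{t+1})}|\langle\xi_s,z-y_s\rangle|,$$

$$\mathrm{(C)}=\sum_{s=0}^T\kappa_s\langle b_s\xi_s,y_s-u\rangle,\qquad\kappa_s=\frac1{b_s}\sum_{t\in I_s,\,t\ge1}\omega_t\in[0,1].$$

Points with index $T+1$ are omitted from (B).

**Term (A).** The rows have norm at most one, so each summand is at most $2\rho(y_t,y_{t-1})\rho(z_t,y_t)$. The triangle inequality through $z_{t-1}$ gives $\mathrm{(A)}\le C\mathcal E$.

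**Term (B).** For $t\in I_s$, the tree path from $t$ to $s$ has at most $L$ edges. So $\rho(y_t,y_s)^2\le L\sum_r\delta_r^2$, where $r$ runs over the nodes of that path other than $s$. A strict descendant $r$ of $s$ lies on exactly $b_r$ of these paths. The values $b_s$ at least double from child to parent, and therefore

$$\sum_s\frac1{b_s}\sum_{t\in I_s}\rho(y_t,y_s)^2\le L\sum_r\delta_r^2\sum_{s\text{ strict ancestor of }r}\frac{b_r}{b_s}\le L\sum_r\delta_r^2\le2L^2\mathcal E .$$

For the points $z$ in (B), the triangle inequality gives $\sum_t\sum_z\rho(z,y_t)^2\le C\mathcal E$. Also $\sum_{s:\,t\in I_s}1/b_s\le2$ for every $t$. Combining these bounds with (9) and $\rho(z,y_s)^2\le2\rho(z,y_t)^2+2\rho(y_t,y_s)^2$, we obtain

$$\mathrm{(B)}\le3\sum_sN_s+C\Lambda L^2\mathcal E .$$

**Term (C).** Whatever the value of $q$,

$$\mathrm{(C)}\le\sum_s\kappa_s\big(\langle\phi_s,w_s-w^\star\rangle+\langle\chi_s,p_s\rangle\big)+2\sum_s\|\beta_s\|_\infty+\Big\|\sum_s\kappa_s\chi_s\Big\|_\infty .$$

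The first sum has mean zero, because $y_s$ is $\mathcal F_s$-measurable and $\kappa_s$ is deterministic. By Lemma B.4 and successive conditioning, each of the $2n$ variables

$$\exp\Big(\pm\tfrac12\sum_s\kappa_s\chi_s(i)-2\sum_sV_s\Big)$$

has mean at most one. Jensen's inequality then bounds the mean of the last term by $2\ln(2n)+4\,\mathbb E\sum_sV_s$. Hence $\mathbb E\,\mathrm{(C)}\le\Lambda+20\,\mathbb E\sum_sV_s$.

Take expectations in (10) and apply Lemmas B.3 and B.4:

$$\frac{\eta T}2\,\mathbb E[\mathrm{gap}]+\frac{\mathbb E\mathcal E}{8L}\le\Lambda+C\eta\Lambda L^2(\mathbb E\mathcal E+1).$$

For $C_0$ large enough, $C\eta\Lambda L^2\le1/(16L)$. It follows that

$$\frac{\eta T}2\,\mathbb E[\mathrm{gap}]+\frac{\mathbb E\mathcal E}{16L}\le2\Lambda .$$

Both terms on the left are nonnegative. The first gives the bound on the gap. The second, with Lemma B.3, gives $\mathbb E\sum_tV_t\le C_1\Lambda^3$. ∎

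### C. Proof of Theorem IV.2

The choice of $L$ gives $T=\widetilde O(1/\varepsilon)$, and (1) bounds the length of the output. We maintain the invariant $\sigma\le\lambda$, which holds at $\lambda=1$. When it holds, Theorem IV.1 and Markov's inequality give $\mathrm{gap}\le\varepsilon/128$, except with probability $1/(20J)$. Assume that none of these at most $J$ failures occurs.

Every stage has $\lambda>\varepsilon$, so strong concavity gives $\|\bar w-w^\star\|\le1/8$. If $\hat r<1/4$, then $\sigma/\lambda=\|w^\star\|<1/2$, and the invariant passes to the next stage. If no stage returns, then $\sigma\le2^{-J}\le\varepsilon$, and $0$ is $\varepsilon$-optimal.

If $\hat r\ge1/4$, then $\|\bar w/\hat r\|\le1$ and

$$\min_i\langle x_i,\bar w\rangle\ge\frac{\sigma^2}{2\lambda}+\frac\lambda2\|\bar w\|^2-\frac\varepsilon{128}\ge\sigma\|\bar w\|-\frac\varepsilon{128}\ge\sigma\hat r-\frac\varepsilon8-\frac\varepsilon{128}.$$

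Dividing by $\hat r$ gives margin at least $\sigma-\varepsilon$. ∎

## Appendix C: Omitted Details of Section V

### A. Useful Definitions and Facts

We use two published tools.

- **Amplitude amplification** [28]. Suppose a procedure raises a flag with probability $P=\sin^2(\varphi/2)$. Its output state lies in the span of eigenvectors of its Grover iterate with eigenvalues $e^{\pm\mathrm i\varphi}$. For odd $r$, applying $(r-1)/2$ iterates multiplies the probability of every flagged outcome by $\sin^2(r\varphi/2)/P$. If $P\ge P_0$ for a known $P_0$, then a sample conditioned on the flag can be produced with high probability using $\widetilde O(P_0^{-1/2})$ calls.
- **Maximum finding** [29]. The largest of $M$ numbers can be found with high probability using $\widetilde O(\sqrt M)$ queries.

We say that a procedure *realizes* a specification if its output law is within total variation distance $\vartheta$ of a law that meets the specification exactly, at a cost depending only polylogarithmically on $1/\vartheta$.

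Such procedures compose, also under coherent calls. Indeed, rescaling the branches of the output state moves it by $O(\sqrt\vartheta)$ and gives it the exact law. The procedure is therefore within $O(\sqrt\vartheta)$ in operator norm of a unitary with the exact law, and these errors add over calls. We make polynomially many calls and nest procedures to constant depth. We may thus take each $\vartheta$ inverse polynomially small and reason with the exact laws.

We also use the following *repair*. Suppose $|Y-y|\le Ks$ always, $|Y-y|\le s$ except with probability $\vartheta$, and $|\mathbb EY-y|\le\vartheta s$. Replace the values outside $[y-s,y+s]$ by $y$. Then mix in a point mass at $y+s$ or $y-s$, of weight at most $(K+1)\vartheta$, to restore the mean. The new law has mean $y$, is supported in $[y-s,y+s]$, and is within $(K+2)\vartheta$ of the old one.

### B. Useful Lemmas in Section V

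**Lemma C.1 (Unbiased probability estimation).** *Let a procedure raise a flag with probability $P$, and let $0<\gamma\le1/2$. With $\widetilde O(1/\gamma)$ calls, one can realize an estimate $\hat P$ with $\mathbb E\hat P=P$ and $|\hat P-P|\le\gamma\sqrt P+\gamma^2$.*

*Proof.* Let $q=\lceil\pi^2/\gamma\rceil$, and let $\nu$ be a sufficiently large multiple of $\log(1/(\gamma\vartheta))$. Define

$$\Psi(z)=\sum_m\psi_mz^m\ \propto\ (1+z+\dots+z^{q-1})^\nu,\qquad\sum_m\psi_m^2=1.$$

Run phase estimation on the Grover iterate, with control state $\sum_m\psi_m|m\rangle$ and a Fourier transform of size $S$, where $\nu(q-1)+2\le S=O(\nu q)$. On the eigenvector with phase $\varphi$, the outcome $\hat\varphi\in(2\pi/S)\mathbb Z_S$ has probability $|\Psi(e^{\mathrm i(\varphi-\hat\varphi)})|^2/S$. Orthogonality of characters gives

$$\mathbb Ee^{\mathrm i(\varphi-\hat\varphi)}=\sum_m\psi_m\psi_{m+1}=:\varrho,$$

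a known real number. The same holds for the phase $-\varphi$. In both cases $\mathbb E\cos\hat\varphi=\varrho\cos\varphi$, so $\hat P=(1-\varrho^{-1}\cos\hat\varphi)/2$ is unbiased.

The geometric sum has modulus at least $2q/\pi$ at the outcome nearest to the true phase. It has modulus at most $\pi/\gamma$ at outcomes farther than $\gamma$ from it. The ratio is at most $1/2$, so the far outcomes have total probability at most $S4^{-\nu}$. In particular $1-\varrho\le\gamma^2$.

For the other outcomes, $|\cos\hat\varphi-\cos\varphi|\le2\gamma\sqrt P+\gamma^2/2$. Together with $\varrho^{-1}-1\le4\gamma^2/3$, this gives the stated error. The repair completes the proof. ∎

**Lemma C.2 (Summation).** *Let $a\in\mathbb R^M$, where each entry can be computed with $O(1)$ queries, and let $0<\gamma\le1$. With $\widetilde O(\sqrt M/\gamma)$ queries, one can realize an unbiased estimate of $\sum_ra_r$ with error at most $\gamma\|a\|$. The norm $\|a\|$ need not be known.*

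*Proof.* Find $\|a\|_\infty$ by maximum finding, and return $0$ if it vanishes. Split the entries by sign and into ranges $|a_r|\in(U/2,U]$, where $U=2^{-l}\|a\|_\infty$ and $0\le l\le\lceil\log_2M\rceil$. The last range also takes all smaller entries.

Let $\Sigma$ be the sum of $|a_r|$ over one class. For every class, $U\le\|a\|$ and $U\Sigma\le2\|a\|^2$. Choose $r$ uniformly and, if it is in the class, raise a flag with probability $|a_r|/U$. The flag has probability $\Sigma/(MU)$. Lemma C.1 with parameter $\gamma'$ gives an unbiased estimate of $\Sigma$ with error at most

$$\gamma'\sqrt{MU\Sigma}+\gamma'^2MU\le\big(\gamma'\sqrt{2M}+\gamma'^2M\big)\|a\| .$$

Take $\gamma'=\gamma/(C\sqrt M\log(2M))$ and add the estimates with their signs. ∎

**Lemma C.3 (Smooth functions).** *Suppose we can realize unbiased estimates of $x$ with error at most $s\le1/4$. With $\widetilde O(1)$ of them, we can realize an unbiased estimate of $\tanh(x/2)$ with error at most $6s$, or of $e^x$ with error at most $24se^x$.*

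*Proof.* Let $F$ be the function in question, and take independent estimates $Y_0,\dots,Y_\nu$. On the complex disc of radius one around $Y_0$ we have $|F|\le B$, where $B=1$ in the first case and $B=4e^x$ in the second. By Cauchy's estimate, the Taylor coefficients at $Y_0$ are at most $B$ in absolute value. Return

$$\hat F=\sum_{r=0}^\nu\frac{F^{(r)}(Y_0)}{r!}\prod_{l=1}^r(Y_l-Y_0).$$

Given $Y_0$, its mean is the Taylor polynomial evaluated at $x$, so the bias is at most $2Bs^{\nu+1}$. Also $|\hat F-F(Y_0)|\le4sB$ and $|F(Y_0)-F(x)|\le2sB$. Take $\nu=O(\log(1/\vartheta))$ and apply the repair. ∎

The next lemma adapts the sampler of [22], [9] to random weights.

**Lemma C.4 (Batch sampling).** *Suppose that on input $j\in[N]$ a procedure outputs a pair $(W,Y)$ with $\mu_j/6\le W\le6\mu_j$. The numbers $\mu_j>0$ are unknown, and $|\ln\mu_j|$ has a known polynomial bound. Write $\mathbb E_j$ for expectation on input $j$, and let $Z=\sum_j\mathbb E_jW$. With $\widetilde O(\sqrt{Nk}+k)$ calls, one can realize $k$ tuples $(j,W,Y,\hat Z)$ that, given a preprocessing stage, are i.i.d. and satisfy:*

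1. *$\mathbb EF(j,W,Y)=Z^{-1}\sum_j\mathbb E_j[W\,F(j,W,Y)]$ for every function $F$;*
2. *$\hat Z$ is independent of $(j,W,Y)$, has mean $Z$, and lies in $[Z/2,3Z/2]$.*

*Proof.* **Finding the scale.** Let $S(U)=\sum_j\mathbb E_j\min\{1,W/U\}$, so that $S(2U)\ge S(U)/2$. If some input can produce $W>U$, then that input always has $W>U/36$, and $S(U)\ge1/36$. Thus $S(U)<1/36$ implies $S(U)=Z/U$.

The number $S(U)/N$ is a flag probability. Using $\widetilde O(\sqrt N)$ calls, Lemma C.1 gives a test that passes if $S(U)\le1/100$ and fails if $S(U)\ge1/36$. Binary search on the exponent finds a power of two $U$ for which the test passes at $U$ and fails at $U/2$. Then $Z\le U\le200Z$.

**Finding the heavy indices.** We compute a set $H$ of size $\widetilde O(k)$ that contains every $j$ with $\mu_j\ge U/k$. If $k\ge N$, take $H=[N]$. Otherwise, choose $j$ uniformly, run the procedure, and raise a flag with probability $\min\{1,kW/U\}$. The total flag probability is at most $k/N$, and each heavy index contributes at least $1/(6N)$.

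Let $r$ be the largest odd integer that is at most $\sqrt{N/k}$. Then $r\varphi/2\le\pi/2$, so $(r-1)/2$ Grover iterates multiply these probabilities by at least $4r^2/\pi^2$. Each heavy index is now observed with probability $\Omega(1/k)$. Hence $\widetilde O(k)$ repetitions find all of them.

**Rejection sampling.** For each $j\in H$, obtain one output $W_j$. Set

$$\bar\mu_j=6U/k+36W_j\mathbf 1\{j\in H\}.$$

On input $j$ we always have $W\le\bar\mu_j$, and $\sum_j\bar\mu_j=O(Z(1+N/k))$. Propose $j$ with probability proportional to $\bar\mu_j$. This is a mixture of the uniform distribution and a stored distribution on $H$. Run the procedure, and raise a flag with probability $W/\bar\mu_j$.

Conditioned on the flag, $(j,W,Y)$ has the law in item 1. The flag probability is $Z/\sum_j\bar\mu_j=\Omega(1/(1+N/k))$. So amplitude amplification produces one sample with $\widetilde O(\sqrt{1+N/k})$ calls. An independent use of Lemma C.1, at the same cost, estimates the flag probability to relative error $1/2$ and so gives $\hat Z$. Repeat both steps $k$ times. ∎

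By (3) and (6), the logit $\theta_t(i)$ is a sum of terms $-B_{t,s}\,\mathrm{clip}_{b_s}(\zeta X_{ij})/b_s^2$, one for each earlier column draw. Call round $t$ *regular* if, for all $i$ and all $t'\le t$, the list of terms of $\theta_{t'}(i)$ has Euclidean norm at most one. Regularity is determined before the draws of round $t$.

**Lemma C.5 (Regularity).** *Under the conditions of Theorem IV.1, all rounds are regular except with probability $C\eta^2\Lambda^3$.*

*Proof.* Let $\Gamma_i$ be the sum of $(\mathrm{clip}_{b_s}(\zeta X_{ij})/b_s)^2$ over all column draws of all rounds $s$. By Lemma B.3, each list for row $i$ has squared norm at most $4\eta^2\Gamma_i$.

The summands of $\Gamma_i$ lie in $[0,1]$. By (5), those of round $s$ have total conditional mean at most $8V_s$. Since $e^x\le1+2x$ on $[0,1]$, the variable $\exp(\Gamma_i-16\sum_sV_s)$ has mean at most one. Therefore

$$\mathbb E\max_i\Gamma_i\le\ln n+16\,\mathbb E\sum_sV_s\le C\Lambda^3 .$$

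Markov's inequality finishes the proof. ∎

### C. Proof of Theorem V.1

We implement Algorithm 2. By (1), every list below has length $O(T^2)$, so Lemma C.2 costs $\widetilde O(T/\gamma)$ queries.

**Row draws.** Suppose round $t$ is regular. Lemma C.2 with $\gamma=1/48$, followed by Lemma C.3, gives an unbiased estimate $W$ of $e^{\theta_t(i)}$ with relative error at most $1/2$. In Lemma C.4, the sampled index then has law $p_t$. The same applies to $p_{\pi(t)}$. Drawing $b_t^2$ indices from each costs $\widetilde O(T(b_t\sqrt n+b_t^2))$.

For each pair $(i,i')$, the bracket in (4) is the sum of four concatenated lists, with total norm at most $2$. Lemma C.2 with $\gamma=h_t/12$, followed by Lemma C.3, gives a valid $\hat\tau$. Over all pairs, this costs $\widetilde O(b_t^2T/h_t)=\widetilde O(T^{3/2}b_t^{3/2})$.

**Column draws.** Put $v=w_t-w_{\pi(t)}$. Then

$$v_j=\sum_ra_{t,r}X_{i_rj},\qquad c_j^2:=\sum_ra_{t,r}^2X_{i_rj}^2,\qquad\sum_jc_j^2\le\|a_t\|^2 .$$

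On input $j$, use Lemma C.2 twice. With $\gamma=1$, it gives an unbiased estimate $\hat v$ with $|\hat v-v_j|\le c_j$. Applied to the squared terms with $\gamma=1/2$, it gives $\hat c\in[c_j^2/2,3c_j^2/2]$. Set

$$W=\hat v^2+\hat c+h_t^2/d,\qquad\mu_j=v_j^2+c_j^2+h_t^2/d .$$

Then $\mu_j/6\le W\le\frac72\mu_j$, and so $Z\le\frac72V_t$. Apply Lemma C.4 with $Y=\hat v$, and output $(j,\zeta)$ with $\zeta=\hat Z\hat v/W$. For every $j_0$,

$$\mathbb E[\zeta\mathbf 1\{j=j_0\}]=\mathbb E_{j_0}\hat v=v_{j_0},\qquad\mathbb E[\zeta^2\mathbf 1\{j=j_0\}]\le\tfrac94Z\,\mathbb E_{j_0}[\hat v^2/W]\le8V_t .$$

This is (5). The batch costs $\widetilde O(T(b_t\sqrt d+b_t^2))$.

**The norm estimate.** Write $\bar w=\sum_r\alpha_rx_{i_r}$, where we may assume $\alpha\ne0$. Since $|\hat\tau|\le2$, Lemma B.3 gives $\|\alpha\|_1\le8\eta\sum_sb_s=\widetilde O(T)$. Prepare $\sum_r\sqrt{|\alpha_r|/\|\alpha\|_1}\,|r\rangle$ and a uniform superposition over $j$. Rotate an ancilla so that its amplitude on $|0\rangle$ is $\operatorname{sign}(\alpha_r)X_{i_rj}$, and undo the preparation of the first register. That register and the ancilla are both zero with probability

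$$P=\frac{\|\bar w\|^2}{d\,\|\alpha\|_1^2}.$$

The estimate of Lemma C.1 satisfies $|\sqrt{\max\{\hat P,0\}}-\sqrt P|\le2\gamma$. So $\widetilde O(T\sqrt d/\varepsilon)$ queries give $\|\bar w\|$ to within $\varepsilon/16$. Adding $\varepsilon/16$ gives $\hat r$.

**Correctness.** Consider an ideal process that uses the exact laws of the procedures above. In an irregular round, it instead takes exact row samples and sets $\hat\tau=\tau$. All its draws meet the conditions of Section IV, so Theorem IV.2 and Lemma C.5 apply to it.

We have $\Lambda\ge L\ge J$. After enlarging $C_0$, a stage with $\sigma\le\lambda$ therefore contains an irregular round with probability at most $1/(20J)$. Hence, with probability at least $0.9$, the ideal process succeeds and all its rounds are regular. Until the first irregular round, the quantum algorithm follows the same law up to total variation error $0.01$, for small enough $\vartheta$. It thus succeeds with probability greater than $2/3$.

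**Complexity.** Every procedure runs with a fixed budget, whether or not the round is regular. By (1), one stage costs

$$\widetilde O\Big(\sum_t\big[Tb_t\sqrt{n+d}+Tb_t^2+T^{3/2}b_t^{3/2}\big]+\frac{T\sqrt d}\varepsilon\Big)=\widetilde O\Big(\frac{\sqrt{n+d}}{\varepsilon^2}+\frac1{\varepsilon^3}\Big)$$

queries, and there are at most $J$ stages. The tables $A_{t,s},B_{t,s},\omega_t$ and the stored draws take $\widetilde O(T^2)$ time to write. Any term of a list is then computed with one entry of $X$ and $\widetilde O(1)$ further operations. The running time therefore obeys the same bound. ∎
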